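# The most robust solution is the correct one: Exact recovery by flat minima in deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparametrised network can fit its training data while computing many different functions. A long-standing hypothesis is that the flattest solutions, those least sensitive to parameter noise, compute the right one. For low-rank targets, two basic cases have remained open: matrix completion, even with two layers, and matrix sensing with more than two layers. In both, only approximate recovery was known. We prove exact recovery in both. The proofs exploit the dissociation of function and representation in linear networks, which allows hidden layers to be exchanged one at a time. In matrix sensing, flattest solutions of every depth equal the target under a restricted isometry condition that does not depend on depth. In matrix completion, flattest two-layer solutions recover a $\mu$-incoherent $n\times n$ matrix of rank $r$ from the optimal $O(\mu rn\log n)$ entries. The same number of entries suffices for all depths simultaneously if $\mu r\le\sqrt n$, or if $\mu$ and the condition number are bounded.

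## 1 Introduction

Networks at flat minima of the training loss tolerate noise in their weights, and they have long been expected to generalise well (Hochreiter and Schmidhuber, 1997). Low-rank matrix recovery offers a sharp test of this expectation. There is a ground truth, and one can ask whether the flattest network that fits the data computes it exactly.

Ding et al. (2024) showed that it does for two-layer matrix sensing. For matrix completion they obtained only relative error $\gamma$, from about $\gamma^{-1}n^{3/2}\sqrt{r\log n}$ entries. Their experiments suggested exact recovery from far fewer entries, which they left open. The obstacle is that flatness induces a weighted nuclear norm whose weights depend on the observed entries. Gatmiry et al. (2023) studied deeper networks, for which no closed form of the induced regulariser is known. They approximated it under restricted isometry, and noted that the approximation prevents them from proving exact recovery.

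We approach both problems through an idea of Braun, Grant and Saxe (2025). For two-layer regression, they parametrised the solutions by a freely chosen core together with task-irrelevant components. They showed that the function leaves the hidden representation almost unconstrained, while robustness to parameter noise selects a task-specific geometry. We use this freedom as a method of proof. In a deep network the core of each hidden layer can be chosen independently. We can therefore replace the layers of an incorrect network, one after another, by layers that represent the target, and reassemble a network only at the end.

Our **contributions** are as follows.

- We prove exact recovery in matrix sensing at every depth, from the optimal order of Gaussian measurements (Theorem 4.1).
- We settle the question of Ding et al. by proving exact two-layer matrix completion at the optimal sampling rate, for all ranks and condition numbers (Theorem 4.2a).
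- We extend exact completion to all depths, with a sample size that does not depend on depth or width (Theorem 4.2b).

All proofs are in the appendices.

## 2 Setting and preliminaries

The target $M^\star\in\mathbb R^{n_1\times n_2}$ has rank $r\ge1$ and compact singular value decomposition $U\Sigma V^T$. The rows of $U$ and $V$ are $u_i$ and $v_j$, and $D=n_1+n_2$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The letter $C$ denotes absolute constants.

A linear network of depth $L\ge2$ computes $M=W_L\cdots W_1$. Given measurement matrices $A_k$, its loss is
$$\mathcal L=\tfrac12\sum_k\langle A_k,M-M^\star\rangle^2 .$$
A matrix with zero loss is an *interpolant*, and a network with zero loss is a *solution*.

**Assumption 2.1.** Every hidden layer has width at least $r$.

Adding independent $\mathcal N(0,\sigma^2)$ noise to all weights of a solution gives expected loss $\frac12\sigma^2\mathcal S+O(\sigma^4)$, where $\mathcal S=\operatorname{tr}\nabla^2\mathcal L$.

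**Definition 2.2.** A *flattest solution* minimises $\mathcal S$ among the solutions of a given architecture.

Put $X_l=W_L\cdots W_{l+1}$ and $Y_l=(W_l\cdots W_1)^T$, and let
$$P_l=X_lX_l^T,\qquad Q_l=Y_lY_l^T,\qquad P_L=I,\quad Q_0=I .$$
Thus $Q_l$ is the representational similarity matrix of layer $l$ on the standard basis inputs, and $P_l$ is its counterpart for the readout. The gradient of $\langle A_k,M\rangle$ in $W_l$ is $X_l^TA_kY_{l-1}$. At a solution, $\mathcal S$ is the sum of the squared norms of these gradients, so
$$\mathcal S=\sum_{l=1}^LB(P_l,Q_{l-1}),\qquad B(P,Q)=\sum_k\operatorname{tr}(A_k^TPA_kQ).\tag{1}$$

Multiplying each $W_l$ by $c_l>0$, with $\prod_lc_l=1$, preserves $M$ and divides the $l$-th term by $c_l^2$. Hence giving the layers different positive weights in (1) does not change which matrices the flattest solutions compute. In particular, our results cover the scaled trace used by Ding et al. (2024).

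## 3 Dissociating the layers of a deep linear network

Equation (1) sees a hidden layer only through two Gram matrices. It still makes sense if different layers represent different functions.

**Definition 3.1.** A *pair for $M$* is $(XX^T,YY^T)$, where $XY^T=M$ and the inner dimension is arbitrary. A *core pair* is
$$\big(U\Sigma K^{-1}\Sigma U^T,\ VKV^T\big),\qquad K\in\mathbb R^{r\times r},\ K\succ0 .$$
A *chain* is a sequence $(P_l,Q_l)_{l=1}^{L-1}$ of pairs, each for some interpolant that may depend on $l$. Its value $\mathcal S$ is given by (1). A *core chain* consists of core pairs.

With the other layers fixed, $\mathcal S$ equals $\langle G_l,P_l\rangle+\langle H_l,Q_l\rangle$ plus a constant. The *weights of layer $l$* are $G_l=G(Q_{l-1})$ and $H_l=H(P_{l+1})$, where
$$G(Q)=\sum_kA_kQA_k^T,\qquad H(P)=\sum_kA_k^TPA_k .$$

**Lemma 3.2.**

(a) Every core chain is the chain of a network that computes $M^\star$.

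(b) For $G,H\succ0$, every pair for $M$ satisfies $\langle G,P\rangle+\langle H,Q\rangle\ge2\|G^{1/2}MH^{1/2}\|_*$. For $M=M^\star$, a core pair attains equality.

(c) Every pair for $M^\star$ dominates a core pair in the semidefinite order.

**Definition 3.3.** Weights $G,H\succ0$ are *recovering* if $M^\star$ is the unique interpolant that minimises $\|G^{1/2}MH^{1/2}\|_*$.

This property is unaffected by positive rescaling of $G$ or $H$. A layer with recovering weights can be exchanged for a core pair without increasing $\mathcal S$. The exchange strictly decreases $\mathcal S$ if the layer represented an incorrect function.

**Definition 3.4.** Let $0\le\varepsilon<1$. The measurements are *$\varepsilon$-regular* if $G(Q)/\operatorname{tr}Q$ and $H(P)/\operatorname{tr}P$ have spectra in $[1-\varepsilon,1+\varepsilon]$, both for $Q=I$, $P=I$ and for every core pair $(P,Q)$.

**Lemma 3.5.** For $\varepsilon$-regular measurements, $\mathcal S$ attains a minimum $\mathcal S^\star$ over core chains. In every such *optimal core chain* there are $c_l>0$ with
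$$c_l\Sigma\preceq K_l\preceq\tfrac{1+\varepsilon}{1-\varepsilon}\,c_l\Sigma .$$

## 4 Exact recovery by flattest solutions

### 4.1 Matrix sensing

The measurements have the *$(2r,\delta)$ restricted isometry property* if
$$(1-\delta)\|X\|_F^2\le\sum_k\langle A_k,X\rangle^2\le(1+\delta)\|X\|_F^2$$
for all $X$ of rank at most $2r$.

**Theorem 4.1.** Suppose this property holds with $\delta<2-\sqrt3$. Then, for every depth and all widths, flattest solutions exist and all of them compute $M^\star$.

The hypothesis holds with high probability for $CrD$ normalised Gaussian measurements (Candès and Plan, 2011). This is the order of the number of degrees of freedom. The proof shows that the weights of every layer of every chain are recovering, so the layers can be exchanged in turn.

### 4.2 Matrix completion

Now each entry belongs to a mask $\Omega$ independently with probability $p$, and the measurement matrices are $p^{-1/2}e_ie_j^T$ for $(i,j)\in\Omega$. The target is fixed and *$\mu$-incoherent*, meaning that $\|u_i\|^2\le\mu r/n_1$ and $\|v_j\|^2\le\mu r/n_2$. Put
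$$\lambda=\frac{\mu r}{\min(n_1,n_2)},\qquad \chi=\lambda\,(\sqrt D+r)\,\frac{\|M^\star\|}{\|M^\star\|_*}.$$

**Theorem 4.2.** There is an absolute constant $C$ for which each of the following holds with probability at least $1-D^{-10}$.

(a) If $p\ge C\lambda\log D$, then flattest two-layer solutions exist for every width, and all of them compute $M^\star$. Moreover, $M^\star$ is the unique interpolant that minimises $\|G^{1/2}MH^{1/2}\|_*$, where $G$ and $H$ are the diagonal matrices of row and column degrees of $\Omega$.

(b) If $p\ge C(1+\chi)\lambda\log D$, then, simultaneously for every depth and all widths, flattest solutions exist and all of them compute $M^\star$.

For $n\times n$ matrices with $\mu r\log n=o(n)$, no estimator recovers every $\mu$-incoherent target at a rate of smaller order than $\lambda\log n$ (Candès and Tao, 2010; Hariri, 2026, Theorem D.1). Part (a) is therefore optimal. For square matrices, $\chi\le3$ whenever $\mu r\le\sqrt n$. We also always have $\chi\le3\mu\kappa$, where $\kappa$ is the condition number of $\Sigma$. So part (b) has the optimal order in both regimes named in the abstract.

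The proof of Theorem 4.1 does not carry over. An incorrect network may concentrate a layer on a few coordinates, and this gives the neighbouring layers very uneven weights. The following deterministic result shows that only the weights of one chain need to be checked.

**Theorem 4.3.** Let $\Omega$ be an $\varepsilon$-regular mask. Suppose that all layers of some optimal core chain of depth $L$ have recovering weights. Then flattest solutions of depth $L$ exist, and all of them compute $M^\star$.

The reason is a hidden convexity: the logarithms of the achievable row norms of the factors form a convex set.

The weights that remain to be checked depend on $\Omega$, so guarantees for fixed weights do not apply to them. We show that a single entry of $\Omega$ has little influence on them. After a small Gaussian perturbation they are independent of a Bernoulli mask that lies inside $\Omega$ with high probability. Averaging over the signs of the perturbation then removes it exactly.

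### 4.3 Hidden-layer representations

Once the function is identified, the geometry of every layer follows.

**Corollary 4.4.** In Theorem 4.1, and on the events of Theorem 4.2, every flattest solution satisfies
$$c_l\,V\Sigma V^T\preceq Q_l\preceq\tfrac{1+\varepsilon}{1-\varepsilon}\,c_l\,V\Sigma V^T\qquad(1\le l<L)$$
for some $c_l>0$. Here $\varepsilon=\delta$ for sensing and $\varepsilon=1/20$ for completion.

No hidden layer responds to an input direction that the target ignores. Flattest networks of different depths, fitted to different samples, have approximately proportional similarity matrices.

## 5 Related work

**Flatness and low-rank recovery.** The reduction of two-layer flatness to a weighted nuclear norm, which underlies Lemma 3.2(b), is due to Ding et al. (2024). So is exact recovery for two-layer sensing. Gatmiry et al. (2023) derived (1), and used the construction of Lemma 3.2(a) in the case $K_l\propto\Sigma$. For $m$ Gaussian measurements they bounded the squared error by $O(Dm^{-1}\|M^\star\|_*^2\log^3m)$. Theorem 4.1 makes it zero once $m\ge CrD$. Stéphanovitch and Stromme (2026) proved that stochastic gradient descent with label noise recovers the target to arbitrary accuracy in two-layer sensing, and studied depth numerically. For fully observed targets, flat deep networks were described by Mulayoff and Michaeli (2020) and Xu et al. (2026).

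**Matrix completion.** Ding and Chen (2020) proved exact recovery by the unweighted nuclear norm at rate $\lambda\log D\log(2\mu r)$. Hariri (2026) and Yan et al. (2026) removed the last factor, and we use Hariri's estimate as a black box. Chen et al. (2015) proved exact recovery for weights fixed before sampling. Foygel et al. (2011) gave error bounds, rather than exact recovery, for smoothed empirical weights.

**Borrowed techniques.** Adding noise to control dependence on a sample comes from differential privacy and adaptive data analysis (Dwork et al., 2015). We combine it with a standard sequential coupling (see Liggett et al., 1997). Our stability estimate is a contraction argument in Hilbert's metric (Birkhoff, 1957). Lemma C.1 is a real-variable form of complex interpolation, and uses the Cauchy kernel as in the theory of matrix means (Bhatia, 2007).

## 6 Discussion

Braun et al. (2025) found that robustness to parameter noise selects a representational geometry. For low-rank targets observed through generic measurements or random entries, it also selects the function, including its values on everything unobserved. Ding et al. (2024) suggested, from a diagonal model, that depth might destroy this property. For fully connected linear networks it does not.

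Our results concern global minimisers of $\mathcal S$ and noiseless labels, and we make no claim about training dynamics. For depth at least three, we have not shown that the factor $1+\chi$ can be removed. For square targets it matters only when $\mu r\gg\sqrt n$ and $\mu\kappa\gg1$.

## A Core chains

We write $\bar G=U^TGU$ and $\bar H=V^THV$.

For positive definite matrices, Hilbert's distance $\rho(K,K')$ is the least value of $\log(\beta/\alpha)$ with $\alpha K'\preceq K\preceq\beta K'$. It satisfies the triangle inequality. It is invariant under rescaling either argument, and under inverting both or applying a common congruence.

The geometric mean $E\#F$ is the unique positive definite solution $K$ of $KE^{-1}K=F$. It is monotone and homogeneous of degree $1/2$ in each argument (Bhatia, 2007, Chapter 4). Hence
$$\rho(E\#F,E'\#F')\le\tfrac12\rho(E,E')+\tfrac12\rho(F,F').\tag{2}$$

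*Proof of Lemma 3.2.* (a) For each hidden layer choose a matrix $R_l$ with $r$ orthonormal columns and one row per hidden unit. Set
$$W_1=R_1K_1^{1/2}V^T,\quad W_l=R_lK_l^{1/2}K_{l-1}^{-1/2}R_{l-1}^T\ \ (1<l<L),\quad W_L=U\Sigma K_{L-1}^{-1/2}R_{L-1}^T .$$
Then $Y_l=VK_l^{1/2}R_l^T$ and $X_l=U\Sigma K_l^{-1/2}R_l^T$, as required.

(b) The inequality is $\|G^{1/2}X\|_F^2+\|H^{1/2}Y\|_F^2\ge2\|G^{1/2}XY^TH^{1/2}\|_*$. Let $U'\Sigma'V'^T$ be a compact singular value decomposition of $G^{1/2}M^\star H^{1/2}$. Equality holds for $X=G^{-1/2}U'\Sigma'^{1/2}$ and $Y=H^{-1/2}V'\Sigma'^{1/2}$, which have $r$ columns.

Every factorisation of $M^\star$ with $r$ columns has the form $X=U\hat X$, $Y=V\hat Y$ with $\hat X\hat Y^T=\Sigma$. It therefore gives the core pair with $K=\hat Y\hat Y^T$.

(c) Let $XY^T=M^\star$, and let $^+$ denote the pseudo-inverse. Put $Y'=YX^+X=M^{\star T}(X^+)^T$ and $X'=XY'^+Y'$. Both are obtained by orthogonally projecting rows, so the Gram matrices can only decrease. Also $X'Y'^T=M^\star$, and $Y'$ has rank $r$. The rows of both factors lie in the row space of $Y'$. Expressing them in an orthonormal basis of that space gives a factorisation with $r$ columns. ∎

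*Proof of Lemma 3.5.* On a sublevel set of $\mathcal S$, regularity bounds every product $\operatorname{tr}P_l\operatorname{tr}Q_{l-1}$ from above. For hidden layers we also have $\operatorname{tr}P_l\operatorname{tr}Q_l\ge\|M^\star\|_*^2$. Induction from $Q_0=I$ bounds every $\operatorname{tr}P_l$, and induction from $P_L=I$ bounds every $\operatorname{tr}Q_l$. So all $K_l$ and $K_l^{-1}$ are bounded, and the minimum is attained.

At a minimum, $K_l$ is a stationary point of $\operatorname{tr}(\bar G_l\Sigma K^{-1}\Sigma)+\operatorname{tr}(\bar H_lK)$. This gives $K_l\bar H_lK_l=\Sigma\bar G_l\Sigma$, that is,
$$K_l=\bar H_l^{-1}\#\,(\Sigma\bar G_l\Sigma).\tag{3}$$
Since $I\#\Sigma^2=\Sigma$, inequality (2) and regularity give $\rho(K_l,\Sigma)\le\log\frac{1+\varepsilon}{1-\varepsilon}$. ∎

*Proof of Corollary 4.4.* Appendices B and D show that the measurements are $\varepsilon$-regular. A flattest solution computes $M^\star$, so by Lemma 3.2(c) its chain dominates a core chain $(P_l',Q_l')$. Let that chain have value $\mathcal S'$ and weights $G_l',H_l'\succ0$. Since $B$ is bilinear and nonnegative on semidefinite matrices,
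$$\mathcal S-\mathcal S'\ge\sum_l\big(\langle G_l',P_l-P_l'\rangle+\langle H_l',Q_l-Q_l'\rangle\big).$$
Lemma 3.2(a) and minimality force the two chains to coincide and to be an optimal core chain. Now apply Lemma 3.5. ∎

## B Matrix sensing

*Proof of Theorem 4.1.* Let $Q=\sum_bq_by_by_b^T\succeq0$ be an eigendecomposition and let $x$ be a unit vector. Then
$$x^TG(Q)x=\sum_bq_b\sum_k\langle A_k,xy_b^T\rangle^2\in[1-\delta,1+\delta]\operatorname{tr}Q ,$$
and likewise for $H(P)$. In particular, the measurements are $\delta$-regular. The zero matrix is not an interpolant, so all traces in a chain are positive. Hence the weights of every layer of every chain have, after rescaling, spectra in $[1-\delta,1+\delta]$.

We show that all such $G,H$ are recovering, by a standard null space argument. Let $\operatorname{head}(X)$ be the sum of the $r$ largest singular values of $X$, and let $\operatorname{tail}(X)$ be the sum of the others. Let $\Delta\neq0$ be orthogonal to all $A_k$. Split its singular value decomposition, in decreasing order, into blocks $\Delta_0,\Delta_1,\dots$ of $r$ terms each.

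By polarisation, $|\sum_k\langle A_k,\Delta_0\rangle\langle A_k,\Delta_j\rangle|\le\delta\|\Delta_0\|_F\|\Delta_j\|_F$ for $j\ge1$. Also $\|\Delta_j\|_F\le\|\Delta_{j-1}\|_*/\sqrt r$. Therefore
$$(1-\delta)\|\Delta_0\|_F\le\delta\sum_{j\ge1}\|\Delta_j\|_F\le\delta\|\Delta\|_*/\sqrt r .$$
It follows that $\operatorname{head}(\Delta)\le\frac{\delta}{1-2\delta}\operatorname{tail}(\Delta)$.

Each singular value of $\Delta'=G^{1/2}\Delta H^{1/2}$ lies between $1-\delta$ and $1+\delta$ times the corresponding singular value of $\Delta$. The condition $\delta<2-\sqrt3$ gives $\delta(1+\delta)<(1-\delta)(1-2\delta)$, so $\operatorname{head}(\Delta')<\operatorname{tail}(\Delta')$. For the rank-$r$ matrix $N=G^{1/2}M^\star H^{1/2}$, Mirsky's inequality gives
$$\|N+\Delta'\|_*\ge\sum_j|\sigma_j(N)-\sigma_j(\Delta')|\ge\|N\|_*-\operatorname{head}(\Delta')+\operatorname{tail}(\Delta')>\|N\|_* .$$
So $G,H$ are recovering.

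Now take the chain of any solution, and let $M$ be the matrix it computes. For $l=1,\dots,L-1$ in turn, replace the $l$-th pair by the core pair of Lemma 3.2(b) for the current weights of layer $l$. Each intermediate sequence is a chain, so those weights are recovering and $\mathcal S$ does not increase. If $M\neq M^\star$, the first replacement strictly decreases $\mathcal S$.

We end at a core chain. So the original solution has $\mathcal S\ge\mathcal S^\star$, with strict inequality if $M\ne M^\star$. By Lemmas 3.5 and 3.2(a), some network attains $\mathcal S^\star$. ∎

## C From one chain to all solutions

For a mask, $B(P,Q)=p^{-1}\sum_{(i,j)\in\Omega}P_{ii}Q_{jj}$, and all weights are diagonal. We write $g$ and $h$ for the diagonals of $G$ and $H$.

Call nonnegative vectors $(a,b)$ *feasible* if there are vectors $x_i,y_j$ in a real inner product space with
$$\|x_i\|^2\le a_i,\qquad\|y_j\|^2\le b_j,\qquad\langle x_i,y_j\rangle=M^\star_{ij}\ \text{ for }(i,j)\in\Omega .$$

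**Lemma C.1.** If $(a,b)$ and $(a',b')$ are feasible and have positive entries, then the entrywise geometric mean $(\sqrt{aa'},\sqrt{bb'})$ is feasible.

*Proof.* Let $x_i,y_j$ and $x_i',y_j'$ be witnesses. Put $\alpha_i=\sqrt{a_i'/a_i}$ and $\beta_j=\sqrt{b_j/b_j'}$. The functions $\phi_\alpha(z)=e^{-\alpha z}$ in $L^2(0,\infty)$ satisfy $\langle\phi_\alpha,\phi_\beta\rangle=1/(\alpha+\beta)$. Define
$$x_i''=\phi_{\alpha_i}\otimes(\alpha_ix_i,\ x_i'),\qquad y_j''=\phi_{\beta_j}\otimes(y_j,\ \beta_jy_j').$$
On $\Omega$ their inner product is $(\alpha_iM^\star_{ij}+\beta_jM^\star_{ij})/(\alpha_i+\beta_j)=M^\star_{ij}$. Their norms satisfy
$$\|x_i''\|^2\le\frac{\alpha_i^2a_i+a_i'}{2\alpha_i}=\sqrt{a_ia_i'},\qquad\|y_j''\|^2\le\frac{b_j+\beta_j^2b_j'}{2\beta_j}=\sqrt{b_jb_j'}.\qquad∎$$

*Proof of Theorem 4.3.* Let $(a_l^\star,b_l^\star)$ be the diagonals of the given optimal core chain, and let $g_l,h_l$ be its weights. Each of its pairs is the best core pair for its own weights, and these weights are recovering. By Lemma 3.2(b), every feasible $(a,b)$ satisfies
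$$g_l^Ta+h_l^Tb\ \ge\ g_l^Ta_l^\star+h_l^Tb_l^\star .\tag{4}$$
The inequality is strict if the matrix $(\langle x_i,y_j\rangle)$ of a witness differs from $M^\star$.

Let $(a_l,b_l)$ be the diagonals of the chain of any solution. Put $s_{li}=a_{li}/a^\star_{li}$ and $t_{lj}=b_{lj}/b^\star_{lj}$, and set a ratio to $1$ when its denominator is zero. In particular, $s_{Li}=t_{0j}=1$.

**A logarithmic inequality.** Fix a hidden layer $l$. Add $\eta>0$ to all entries of $(a_l,b_l)$ and $(a_l^\star,b_l^\star)$. By repeated use of Lemma C.1, their geometric mean with exponents $\tau$ and $1-\tau$ is feasible for every dyadic $\tau\in(0,1)$. Applying (4) and letting $\eta\to0$ gives
$$\sum_ig_{li}a^\star_{li}(s_{li}^\tau-1)+\sum_jh_{lj}b^\star_{lj}(t_{lj}^\tau-1)\ge0 .$$
Divide by $\tau$ and let $\tau\to0$. A zero ratio would send the left side to $-\infty$. So all ratios are positive, and
$$\Lambda_l:=\sum_ig_{li}a^\star_{li}\log s_{li}+\sum_jh_{lj}b^\star_{lj}\log t_{lj}\ge0 .$$

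**Global optimality.** For $(i,j)\in\Omega$ and $1\le l\le L$, put $w_{lij}=a^\star_{li}b^\star_{l-1,j}/p$. For hidden layers, $\sum_jw_{lij}=g_{li}a^\star_{li}$ and $\sum_iw_{l+1,ij}=h_{lj}b^\star_{lj}$. Drop the terms of (1) with $w_{lij}=0$, and use $z\ge1+\log z$:
$$\mathcal S\ge\sum w_{lij}\,s_{li}t_{l-1,j}\ge\sum w_{lij}(1+\log s_{li}+\log t_{l-1,j})=\mathcal S^\star+\sum_{l=1}^{L-1}\Lambda_l\ge\mathcal S^\star .$$
By Lemma 3.2(a), $\mathcal S^\star$ is attained, so it is the minimum over solutions.

**The equality case.** Suppose $\mathcal S=\mathcal S^\star$. Then $\Lambda_1=0$, and $a_{li}b_{l-1,j}=a^\star_{li}b^\star_{l-1,j}$ for all $l$ and all $(i,j)\in\Omega$.

By regularity every row has an observed entry, so the case $l=1$ gives $a_1=a_1^\star$. Since $h_{1j}>0$, every column $j$ has an observed row $i$ with $a^\star_{2i}>0$, and hence $a_{2i}>0$. The case $l=2$ therefore gives $b_{1j}=0$ whenever $b^\star_{1j}=0$. Dropping the layer index $1$, we have
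$$a=a^\star,\qquad b_j=t_jb_j^\star\ \text{ for all }j,\qquad\sum_jh_jb_j^\star\log t_j=0 .$$

Let $x_i,y_j$ be the rows of the solution's factors $X_1,Y_1$, and let $x_i^\star,y_j^\star$ be the rows of factors of the first core pair. For $0<\tau<1$ consider
$$\big(\sqrt{1-\tau}\,x_i^\star,\ \sqrt\tau\,x_i\big),\qquad\frac{\big(\sqrt{1-\tau}\,t_jy_j^\star,\ \sqrt\tau\,y_j\big)}{(1-\tau)t_j+\tau}.$$
These vectors have inner product $M^\star_{ij}$ on $\Omega$. Their squared norms are $a_i^\star$ and $b_j^\star t_j/((1-\tau)t_j+\tau)$. Apply (4), divide the difference of the two sides by $\tau$, and let $\tau\to0$. This gives $\sum_jh_jb_j^\star(1-1/t_j)\ge0$.

Since $\log t>1-1/t$ for $t\ne1$, all $t_j$ equal $1$. So the first layer of the solution attains equality in (4), and the solution computes $M^\star$. ∎

## D Weights that depend on the mask

Fix $\varepsilon=1/20$ and call an $\varepsilon$-regular mask *regular*. For each regular mask and each depth, fix one optimal core chain. In this appendix the weights of layer $l$ are normalised to $G(Q_{l-1})/\operatorname{tr}Q_{l-1}$ and $H(P_{l+1})/\operatorname{tr}P_{l+1}$, so their diagonal entries lie in $[0.95,1.05]$.

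Let $\Gamma_i=p^{-1}\sum_{j:(i,j)\in\Omega}v_jv_j^T$. Regularity means that $\|\Gamma_i-I\|\le\varepsilon$ and that row $i$ has $(1\pm\varepsilon)pn_2$ observed entries, for every $i$, together with the analogous conditions for columns.

### D.1 A criterion for recovering weights

Let $T=\{UE^T+FV^T\}$, with $E$ and $F$ arbitrary, be the tangent space at $M^\star$. Put
$$|\Delta|_T=\min_{X\in T}\|\Delta-X\|_*=\|(I-UU^T)\Delta(I-VV^T)\|_* .$$

We use the following result of Hariri (2026, Theorem 2.1, and Lemma 2.2 with its proof). Let $U,V$ be fixed $\mu$-incoherent frames and let $p\ge2^{38}\lambda\log D$. With probability at least $1-D^{-3}$, every $\Delta$ that vanishes on $\Omega$ satisfies $|\langle UV^T,\Delta\rangle|\le\frac12|\Delta|_T$, and its orthogonal projection onto $T$ has Frobenius norm at most $(2/p)|\Delta|_T$. In particular,
$$|\langle UV^T,\Delta\rangle|\le\tfrac12|\Delta|_T,\qquad\|\Delta\|_F\le D\,|\Delta|_T .\tag{5}$$
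Property (5) is preserved when the mask grows. A Bernoulli$(p)$ mask can be coupled to contain five independent Bernoulli$(p/5)$ masks. So (5) fails with probability at most $D^{-15}$ when $p\ge C\lambda\log D$.

For positive diagonal $G$ and $H$, the matrices $U_G=G^{1/2}U\bar G^{-1/2}$ and $V_H=H^{1/2}V\bar H^{-1/2}$ have orthonormal columns. Their tangent space is $T'=G^{1/2}TH^{1/2}$. If all entries of $g$ and $h$ lie in $[\alpha,\beta]$, then
$$\alpha|\Delta|_T\le|G^{1/2}\Delta H^{1/2}|_{T'}\le\beta|\Delta|_T .\tag{6}$$

Let $O$ be the orthogonal polar factor of $\bar G^{1/2}\Sigma\bar H^{1/2}$. Then $G^{1/2}M^\star H^{1/2}$ has polar factor $U_GOV_H^T$. Define
$$J(g,h)=\bar G^{-1/2}O\bar H^{-1/2},\qquad Z(g,h,J)=GUJV^TH .$$
The map $Z$ is linear in each of its three arguments. For weights in $[0.95,1.05]$ and $J=J(g,h)$, the subgradient inequality for the nuclear norm and (6) give
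$$\|G^{1/2}(M^\star+\Delta)H^{1/2}\|_*-\|G^{1/2}M^\star H^{1/2}\|_*\ge\langle Z(g,h,J),\Delta\rangle+0.95\,|\Delta|_T .\tag{7}$$

Call an arbitrary triple $(g,h,J)$ *admissible* if $g$ and $h$ have entries in $[0.9,1.1]$ and $\|J\|\le1.15$. Say that $\Omega$ *certifies* a triple if
$$|\langle Z(g,h,J),\Delta\rangle|\le0.7\,|\Delta|_T\quad\text{for all }\Delta\text{ vanishing on }\Omega .$$
This property is also preserved when the mask grows.

**Lemma D.1.** If $p\ge C\lambda\log D$, a Bernoulli$(p/4)$ mask certifies a fixed admissible triple with probability at least $1-D^{-14}$.

*Proof.* The matrix $N=\bar G^{1/2}J\bar H^{1/2}$ has norm at most $1.265$. Apply Carathéodory's theorem to the singular values of $N/1.265$ in the cube $[-1,1]^r$. This writes $N/1.265$ as a convex combination of at most $r+1\le D$ orthogonal matrices $O_k$.

The frames $(U_GO_k,V_H)$ are fixed and $2\mu$-incoherent, and each has tangent space $T'$. So (5) holds for all of them with the stated probability. If $\Delta$ vanishes on the mask, so does $\Delta'=G^{1/2}\Delta H^{1/2}$. By (6),
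$$|\langle Z,\Delta\rangle|=|\langle U_GNV_H^T,\Delta'\rangle|\le1.265\cdot\tfrac12\cdot1.1\,|\Delta|_T\le0.7\,|\Delta|_T .\qquad∎$$

The next bound is of the kind proved by Li (1997). Its constant does not depend on $\Sigma$.

**Lemma D.2.** For weights in $[0.95,1.05]$,
$$\|J(g,h)-J(g',h')\|_F\le C\big(\|\bar G-\bar G'\|_F+\|\bar H-\bar H'\|_F\big).$$

*Proof.* Move $(\bar G,\bar H)$ along the segment to $(\bar G',\bar H')$. On this spectral range, square roots and inverse square roots are bounded in operator norm and Lipschitz in Frobenius norm. It therefore suffices to bound the derivative $\dot O$.

The invertible matrix $N=\bar G^{1/2}\Sigma\bar H^{1/2}$ satisfies $\dot N=EN+NF$, where $\|E\|_F\le C\|\bar G-\bar G'\|_F$ and $\|F\|_F\le C\|\bar H-\bar H'\|_F$. At a given time, choose orthonormal bases on both sides in which $N=\operatorname{diag}(c_i)$ with $c_i>0$, so that $O=I$. Differentiating the polar decomposition gives
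$$\dot O_{ij}=\frac{\dot N_{ij}-\dot N_{ji}}{c_i+c_j},\qquad\dot N_{ij}=E_{ij}c_j+c_iF_{ij}.$$
Hence $\|\dot O\|_F\le2\|E\|_F+2\|F\|_F$. ∎

### D.2 Stability of the weights

Let $\nu$ bound the diagonal entries of $Q_{l-1}/\operatorname{tr}Q_{l-1}$ and $P_{l+1}/\operatorname{tr}P_{l+1}$ for all hidden layers $l$ of the optimal core chains. For $L=2$ only identity matrices occur, and we take $\nu=1/\min(n_1,n_2)$.

For arbitrary depth we take $\nu=2\lambda\|M^\star\|/\|M^\star\|_*$. This is at least $1/\min(n_1,n_2)$. It also covers the hidden layers, by incoherence and because Lemma 3.5 gives $\rho(\Sigma K_l^{-1}\Sigma,\Sigma)=\rho(K_l,\Sigma)\le\log2$.

**Lemma D.3.**

(a) Let two regular masks differ in one entry. Fix a depth and a layer, and let $(g,h,J)$ and $(g',h',J')$ be the two triples, with $J=J(g,h)$ and $J'=J(g',h')$. Then
$$\|g-g'\|_2,\ \|h-h'\|_2\le\zeta_1:=\frac\nu p\,(1+\lambda\sqrt D),\qquad\|J-J'\|_F\le\zeta_2:=\frac{C\sqrt r\,\lambda\nu}p .$$
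For $L=2$ one may take $\zeta_1=\nu/p$.

(b) Fix a regular mask and an integer $d\ge2$. The weights of any layer at any depth are entrywise within $2^{-d}$ of the weights of some layer at a depth of at most $2d$.

*Proof.* We first compare one hidden layer in each of two optimal core chains. Their masks are regular and either coincide or differ at $(i_0,j_0)$. Put $\eta=0$ in the first case and $\eta=\nu/p$ in the second. Assume that the two preceding layers are both hidden or both the input, and that the two following layers are both hidden or both the output.

Let $\rho_-,\rho_0,\rho_+$ be the Hilbert distances between the corresponding matrices $K$ at the preceding, current and following layers. Set a distance to zero at the input or output. By Lemma 3.5 each distance is at most $1$.

Suppose the preceding layers are hidden, and normalise their matrices $K,K'$ to trace one. Then $e^{-\rho_-}K'\preceq K\preceq e^{\rho_-}K'$, so $\|K-K'\|_*\le e^{\rho_-}-1\le2\rho_-$. Moreover,
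$$g_i-g_i'=\langle\Gamma_i-I,\ K-K'\rangle+\langle\Gamma_i-\Gamma_i',\ K'\rangle .$$
Consequently
$$|g_i-g_i'|\le2\varepsilon\rho_-+\eta\,\mathbf 1_{i=i_0},\qquad\|\bar G-\bar G'\|\le2\varepsilon\rho_-+\lambda\eta .\tag{8}$$
If the preceding layers are the input, (8) is immediate. The same bounds hold for $h$ with $\rho_+$ and $j_0$, because $K\mapsto\Sigma K^{-1}\Sigma$ preserves $\rho$.

The spectra of $\bar G$ and $\bar G'$ are at least $0.95$, so $\rho(\bar G,\bar G')\le3\|\bar G-\bar G'\|$, and likewise for $\bar H$. Equations (2) and (3) now give
$$\rho_0\le3\varepsilon(\rho_-+\rho_+)+3\lambda\eta\le\tfrac14(\rho_-+\rho_+)+3\lambda\eta .\tag{9}$$

(a) Taking the maximum of (9) over layers bounds every distance by $6\lambda\eta$. So $2\varepsilon\rho_\pm\le\lambda\eta$, and the claims follow from (8) and Lemma D.2. For $L=2$ we have $\rho_\pm=0$.

(b) Compare layer $l$ at depth $L$ with layer $l'=\min(l,d)$ at depth $L'=l'+\min(L-l,d)$. For $|k|<d$, position $l+k$ is hidden exactly when $l'+k$ is. Let $\rho_k$ be the distance at these positions, or zero if they are not hidden.

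By (9) with $\eta=0$, we have $\max_{|k|\le j}\rho_k\le\frac12\max_{|k|\le j+1}\rho_k$ for $j\le d-2$. Hence $\rho_{\pm1}\le2^{2-d}$, and (8) gives the claim. ∎

### D.3 Decoupling by noise

**Lemma D.4.** Let $F$ map masks to a Euclidean space, and let $\Omega$ be a Bernoulli$(p)$ mask. Suppose that, with probability at least $1-\delta_0$, changing any one entry of $\Omega$ changes $F$ by at most $1$ in norm. Let $\tilde F=F(\Omega)+\sigma\xi$, where $\sigma\ge2$ and $\xi$ is an independent standard Gaussian vector. Then $(\Omega,\tilde F)$ can be coupled with a Bernoulli$(p/4)$ mask $\Omega'$, independent of $\tilde F$, such that
$$\Pr(\Omega'\not\subseteq\Omega)\le2D^2\delta_1,\qquad\delta_1=\delta_0+2e^{-\sigma^2/8}.$$

*Proof.* Fix an entry $e$. Let $f$ be the change in $F$ when $e$ is flipped, and let $\pi_e$ be the probability that $e\in\Omega$ given $\tilde F$ and all other entries. The log-likelihood ratio of $\tilde F$ under the two values of this entry has absolute value at most
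$$\frac{\|f\|^2}{2\sigma^2}+\frac{|\langle f,\xi\rangle|}{\sigma}.$$
With probability at least $1-\delta_1$ we have $\|f\|\le1$ and $|\langle f,\xi\rangle|\le\sigma/2$. The displayed quantity is then at most $5/8<\log2$, and Bayes' rule gives $\pi_e\ge p/2$.

Order the entries. Let $q_e$ be the probability that $e\in\Omega$ given $\tilde F$ and the earlier entries. It is a conditional expectation of $\pi_e$. So $q_e<p/4$ requires the conditional probability of $\pi_e<p/2$ to exceed $1/2$. By Markov's inequality this happens with probability at most $2\delta_1$.

Now draw $\tilde F$ from its marginal law, and independently draw independent uniform variables $z_e\in[0,1]$. Going through the entries in order, include $e$ in $\Omega$ if $z_e\le q_e$, and in $\Omega'$ if $z_e\le p/4$. This reproduces the law of $(\Omega,\tilde F)$, and $\Omega'$ depends only on the $z_e$. A union bound over the entries finishes the proof. ∎

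### D.4 Proof of Theorem 4.2

Since $p\le1$ and $\lambda\ge1/D$, taking $C$ large lets us assume that $D$ exceeds any fixed constant.

**Regularity.** Each $\Gamma_i$ is a sum of independent semidefinite matrices of norm at most $\lambda/p$, and has mean $I$. Each row degree divided by $pn_2$ is a sum of independent terms in $[0,\lambda/p]$, and has mean $1$. The same holds for columns. By the matrix Chernoff inequality (Tropp, 2012), $\Omega$ is $\varepsilon/2$-regular except with probability
$$2D(r+1)\exp\!\big(-\varepsilon^2p/(12\lambda)\big)\le D^{-20}.$$
Changing one entry changes each sum by at most $\lambda/p\le\varepsilon/2$. On this event, $\Omega$ and all masks that differ from it in one entry are regular.

**One layer at one depth.** Let $(g,h,J)$ be the triple of a fixed layer at a fixed depth, with $J=J(g,h)$. Define
$$F=\tfrac12\,\big(g/\zeta_1,\ h/\zeta_1,\ J/\zeta_2\big)$$
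on regular masks, and $F=0$ on the others. By Lemma D.3(a), the hypothesis of Lemma D.4 holds with $\delta_0=D^{-20}$. Take $\sigma^2=200\log D$.

After undoing the scaling, $\tilde F$ is a triple. On regular masks it equals $(g+\xi_1,h+\xi_2,J+\xi_3)$. The entries of $\xi_1,\xi_2$ have standard deviation $2\sigma\zeta_1$, and those of the $r\times r$ matrix $\xi_3$ have standard deviation $2\sigma\zeta_2$. By Gaussian tail bounds, except with probability $D^{-15}$,
$$\max\big(\|\xi_1\|_\infty,\|\xi_2\|_\infty,\|\xi_3\|\big)\le C(\zeta_1+\sqrt r\,\zeta_2)\log D .\tag{10}$$

For part (a), $\zeta_1+\sqrt r\,\zeta_2\le C(1+\lambda r)/(p\min(n_1,n_2))\le C\lambda/p$. For part (b), $\nu\le2\lambda$ and $\nu(\sqrt D+r)=2\chi$, so $\zeta_1+\sqrt r\,\zeta_2\le C(1+\chi)\lambda/p$. In both cases the hypothesis on $p$ makes the right side of (10) at most $0.05$. Since $\|J\|\le1/0.95$, the perturbed triple is then admissible.

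The mask $\Omega'$ of Lemma D.4 is independent of the perturbed triple, so Lemma D.1 applies to it conditionally on that triple. If $\Omega'\subseteq\Omega$, then $\Omega$ certifies whatever $\Omega'$ certifies. Thus, except with probability $2D^{-14}$, the mask $\Omega$ is regular and certifies the perturbed triple.

This conclusion depends only on the joint law of $\Omega$ and the perturbations. That law is unchanged when any of $\xi_1,\xi_2,\xi_3$ changes sign. So, except with probability $16D^{-14}$, the mask $\Omega$ certifies all eight triples $(g\pm\xi_1,h\pm\xi_2,J\pm\xi_3)$. By trilinearity,
$$Z(g,h,J)=\frac18\sum_{\pm,\pm,\pm}Z(g\pm\xi_1,\ h\pm\xi_2,\ J\pm\xi_3).$$
Hence $\Omega$ certifies its own unperturbed triple.

**Conclusion of part (a).** There is a single hidden layer, and its weights are proportional to the row and column degrees. Intersect the event above with (5). For every nonzero $\Delta$ that vanishes on $\Omega$, the right side of (7) is at least $0.25|\Delta|_T$, which is positive by (5). So the weights are recovering, and Theorem 4.3 applies.

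**Conclusion of part (b).** Let $d=\lceil3\log_2D\rceil$. There are at most $2d^2$ choices of a depth $L\le2d$ and a hidden layer. With probability at least $1-D^{-10}$, the mask is regular, satisfies (5), and certifies the triples of all these layers.

On this event, take any layer at any depth, with matrix $Z$. By Lemmas D.3(b) and D.2, one of the certified layers has a matrix $Z'$ with
$$\|Z-Z'\|_F\le C\sqrt r\,2^{-d}\le\frac1{10D}.$$
By (5), $|\langle Z,\Delta\rangle|\le0.8|\Delta|_T$ for every $\Delta$ that vanishes on $\Omega$. By (5) and (7), the weights of this layer are recovering. Theorem 4.3 now applies at every depth. Core chains do not depend on the widths, so the same event serves all architectures. ∎
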